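\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\work}{T_1}
\newcommand{\spa}{T_\infty}
\newcommand{\E}{\mathbb{E}}
\newcommand{\defn}[1]{\textbf{\emph{#1}}}
\newcommand{\spawn}{\texttt{spawn}}
\newcommand{\sync}{\texttt{sync}}
\newcommand{\createF}{\texttt{fut-create}}
\newcommand{\getF}{\texttt{get}}

\title{A Short Analysis of Proactive Work Stealing with I/O Futures}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Interactive task-parallel programs often wait for I/O, and a scheduler
should overlap these waits with other work. Singer, Agrawal, and Lee do so
by treating each I/O operation as a future and using proactive work stealing.
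For work $\work$, span $\spa$, and $P\ge2$ workers, they bound the expected
running time by $O(\work/P+\spa\lg P)$ and the expected number of deviations
by $O((P\lg P+m_k)\spa)$, where $m_k$ is the maximum number of logically
parallel future touches. Their proof rests on lemmas from two earlier
analyses.

We give a short, self-contained proof that derives both bounds from one
estimate: the expected number of steal attempts is
$O(\min\{\work,m_k\spa\}+P\spa\lg P)$. We use the unit-time model with atomic
deque operations. Their description of the scheduler omits the handling of
resumable deques, so we specify it: such a deque is stolen from one node at a
time, and a deque that is empty when resumed goes to a fresh random worker.
We also cover a variant in which thieves may take whole deques, provided that
an inactive deque goes to a fresh random worker after each steal from it.
\end{abstract}

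\section{Introduction}\label{sec:intro}

Task-parallel platforms let the programmer say what may run in parallel and
leave the placement of work to a runtime scheduler, usually randomized work
stealing. Given a computation with \defn{work} $\work$ and \defn{span}
$\spa$, work stealing finishes on $P$ workers in expected time
$O(\work/P+\spa)$~\citep{BL99,ABP98}. This guarantee does not account for
I/O, during which a worker may sit idle although other work is ready.

\citet{MA16} gave a scheduler that hides such waits, in the sense that
latencies contribute only to the span. Its expected running time is
$O(\work/P+\spa U(1+\lg U))$ when up to $U$ operations can be pending
together. \citet{SAL19}, whom we call \defn{SAL}, removed the dependence on
$U$. They express I/O with futures and apply the \defn{proactive} work
stealing of \citet{SXL19}, whom we call \defn{SXL}. Here a worker that blocks
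hands its whole deque to a random worker and starts to steal. The main
theorem of SAL states that, in expectation, there are $O(\work+P\spa\lg P)$
steal attempts, the running time is $O(\work/P+\spa\lg P)$, and there are
$O((P\lg P+m_k)\spa)$ deviations from the sequential order.\footnote{The
displayed theorem in SAL omits the division by $P$ in the running time. We
prove the intended, stronger bound, which appears in their introduction.}

That proof has many parts. It gives each node a potential determined by its
depth and lets the depth of a pending I/O change over time. It takes the
top-heavy-deques lemma and a weighted balls-and-bins lemma from
\citet{ABP98}. From SXL it takes a lemma on the balance of deques among
workers, bounds on both attempted and successful steals in ``work-bounded
phases,'' and the relation between steals and deviations.

In this work, we prove the three bounds directly. Call a steal attempt
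\emph{crowded} if some worker holds at least $2\lg P+1$ nonempty inactive
deques when it is made. An uncrowded attempt picks any given nonempty deque
with probability $\Omega(1/(P\lg P))$, so a union bound over the paths of the
DAG limits these attempts to $O(P\spa\lg P)$. Latencies enter only as path
lengths. For crowded attempts, we never show that the deques are balanced at
any particular time. That would be delicate, since a deque at a heavily
loaded worker is emptied more slowly and the locations of the surviving
deques are therefore dependent. Instead, one application of Jensen's
inequality charges the crowded attempts to the total size of the deques
handed over. This total is small in every execution.

\paragraph{Scope:}
We follow the scheduling rules that SAL describe. They refer to SXL for the
handling of resumable deques and do not use those details in their own
argument. A self-contained proof has to fix them, and we do so with rules
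(R1) and (R2) in Section~\ref{sec:analysis}. These two rules are our choice.
Corollary~\ref{cor:mug} treats a second choice, which permits whole-deque
steals. We do not claim the bounds for every possible choice, and in
particular not for the protocol of SXL verbatim.

\paragraph{Summary of contributions:}
For this scheduler, in the unit-time model with atomic deque operations and
$P\ge2$, we show the following.
\begin{itemize}
\item The expected number of crowded attempts is linear in the total size of
the donated deques (Lemma~\ref{lem:crowded}), and this size is always
$O(\min\{\work,m_k\spa\})$ (Lemma~\ref{lem:volume}). These two facts replace
the balance lemma and both analyses of work-bounded phases.
\item All three bounds of SAL follow, without any imported scheduling or
balls-and-bins result (Theorem~\ref{thm:main}). Moreover,
$O((P\lg P+m_k)\spa)$ bounds the expected number of all steal attempts,
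including the failed ones.
\end{itemize}

\section{Preliminaries}\label{sec:prelim}

This section fixes the program model, for now without latencies.

\paragraph{Parallel Control Constructs:}
A program starts as a single \defn{task} and creates others with \spawn\ or
\createF; ordinary calls are inlined. A \sync\ waits for the tasks that the
current task has spawned, and every task syncs before it ends. A task created
by \createF\ is a \defn{future}. It publishes its result with a put, and
other tasks wait for it, or \defn{touch} it, with \getF.

\paragraph{Execution DAG:}
A computation is a fixed finite DAG of unit-time nodes, with one root and
out-degree at most two. Each task is a chain of nodes. The remaining edges
are of three kinds.
\begin{itemize}
\item A \defn{fork} $s$, meaning a \spawn\ or \createF\ node, has an edge to
the first node of the task it creates. Its other child is the next node of
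its own task, the \defn{continuation} $c(s)$. Neither child has another
parent.
\item The last node of a spawned task has an edge to the \defn{join} node,
which follows the \sync\ that waits for the task.
\item The \defn{future join} node that follows a \getF\ has an edge from a
\defn{put} node at the end of the touched future. (A future with many touches
may end in a chain of put nodes.)
\end{itemize}

We write $x\prec y$ if $x$ is a proper ancestor of $y$. Two distinct nodes
are \defn{logically parallel} if neither precedes the other. Following SXL,
$m_k$ is the maximum number of pairwise logically parallel \getF\
nodes.\footnote{SAL, who inherit this parameter from SXL, describe it as the
number of futures logically in parallel. Suppose each future is touched once,
by a descendant of the fork that creates it. Then parallel \getF\ nodes touch
distinct futures, none of whose puts precedes any of these \getF\ nodes. So
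$m_k$ is at most the number of futures that can be outstanding together.}

The \defn{body} $B(s)$ of a fork $s$ consists of the task created by $s$ and
all tasks created from it recursively. Every node of $B(s)$ is a descendant
of $s$. An edge that enters $B(s)$ either comes from $s$ or goes from a put
node to a future join.

\paragraph{Deviations:}
The \defn{sequential order} is the depth-first order, which runs $B(s)$
between $s$ and $c(s)$ for every fork $s$. A node other than the root is a
\defn{deviation} if the worker that executes it did not execute its
sequential predecessor immediately before~\citep{SBGH09}.

\section{Algorithm and Analysis}\label{sec:analysis}

We first add I/O to the model, then state the scheduler, and finally
analyze it.

\subsection*{Execution DAG}

An I/O operation is a future whose task ends in an \defn{I/O setup node}. An
edge of integer weight $\ell\ge1$, the latency, leads from this node to an
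\defn{I/O put node}. The I/O put node is \defn{pending} from the time it is
enabled until it executes $\ell$ steps later. It occupies no worker and is
left out of the sequential order. All other edges have weight one. The work
$\work$ is the number of nodes. The span $\spa$ is the largest weight of a
path from the root, counting one unit for the root itself. In particular, no
path has more than $\spa$ nodes.

\subsection*{Proactive Work Stealing}

There are $P\ge2$ workers. Each has an \defn{active} deque and at most one
\defn{assigned} node, and each may also hold \defn{inactive} deques, which
are either \defn{suspended} or \defn{resumable}. Initially the deques are
empty and the root is assigned to one worker. In each time step, every worker
takes one action: it executes its assigned node if it has one, and otherwise
it makes a steal attempt. The actions and I/O completions of a step take
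effect atomically, in an arbitrary order that does not depend on random
choices not yet made.

After executing a node $u$, a worker proceeds as follows.
\begin{enumerate}
\item If $u$ is a fork, the worker pushes $c(u)$ onto the bottom of its
active deque and is assigned the other child.
\item If $u$ is a \getF\ whose put has not executed, the worker suspends its
active deque, \defn{donates} it, and starts a new empty one. To donate a
deque is to give it to a uniformly random worker. The donor may be excluded
from the draw; we use only that each worker is chosen with probability at
most $2/P$.
\item Otherwise, if $u$ enables the next node of its task, or ends a spawned
task and enables the join, the worker is assigned that node. Failing that, it
pops the bottom node of its active deque, if any, and is assigned it.
\end{enumerate}
When a put node enables a future join, the future join is pushed onto the
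bottom of the deque that its \getF\ suspended, and this deque becomes
resumable.

In a steal attempt, the thief chooses a victim uniformly among all $P$
workers. It then chooses uniformly among the victim's active deque and
nonempty inactive deques. If the chosen deque has a top node, the thief
removes that node and is assigned it. We complete the description with two
rules.
\begin{description}
\item[(R1)] Thieves treat a resumable deque like a suspended one, and it is
freed when it runs empty.
\item[(R2)] A suspended deque that is empty when its future join arrives is
donated again.
\end{description}

\subsection*{Analysis}

The \defn{load} of a worker is the number of nonempty inactive deques that it
holds, and $M$ denotes the current maximum load. The only fact we need about
the choices of thieves is that
\begin{equation}\label{eq:hit}
\text{an attempt picks each nonempty deque with probability at least }
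\frac1{P(M+1)}.
\end{equation}
An attempt is \defn{crowded} if $M\ge2\lg P+1$ just before it is made. We
start with the deterministic part of the argument, and then count the crowded
and the uncrowded attempts.

\paragraph{Deviations and donations:}
Until a continuation is stolen or suspended, the worker that pushed it
behaves sequentially.

\begin{lemma}\label{lem:serial}
After executing a fork $s$, a worker runs $B(s)$ in sequential order and then
pops $c(s)$, up to the time (if any) when $c(s)$ is stolen or its deque is
suspended. Consequently, there are at most twice as many deviations as
successful steals.
\end{lemma}

\begin{proof}
We use induction on $|B(s)|$. Before the stated time, the worker does not
block, and nothing below $c(s)$ is stolen because thieves take from the top.
The worker moves along the task created by $s$. At each fork $s'$ of this
task, it runs $B(s')$ and pops $c(s')$ by induction, so each \sync\ of the
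task finds its children finished. The last node of the task cannot enable the
join of the parent task, since $c(s)$ has not executed. The worker therefore
pops $c(s)$.

For the second claim, note that a worker obtains each non-root node by a
steal, by a pop, or as a child of the node $u$ that it just executed. A
popped node is not a deviation, by the first claim. A child of $u$ obtained
in this way is the sequential successor of $u$, unless $u$ ends the task of
some spawn $s$ and the child is the join. In that case $c(s)$ executed before
$u$, so it was stolen. Each steal thus accounts for at most the stolen node
and one join.
\end{proof}

The \defn{size} of an inactive deque is zero if the deque is empty. Otherwise
it is the number of its nodes, plus one if the deque is suspended. The extra
unit reserves a place for the future join, so resuming a nonempty deque does
not change its size. Resuming an empty deque results in a donation of size
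one, by (R2). Hence \emph{a size never grows except through a donation, and
every steal from an inactive deque lowers its size}. Let $V$ be the sum, over
all donations, of the size of the donated deque.

\begin{lemma}\label{lem:volume}
In every execution, $V\le\min\{2\work,\,3m_k\spa\}$.
\end{lemma}

\begin{proof}
Let $G$ be the number of \getF\ nodes, and let $C$ be the number of forks
whose body contains a \getF. A continuation $c(s)$ is donated at most once,
and if it is, then the blocking \getF\ lies in $B(s)$ by
Lemma~\ref{lem:serial}. Each \getF\ adds at most two more units to $V$, one
for the reserved place and one under (R2). So $V\le C+2G\le2\work$.

Define the \defn{level} of a node as the largest number of nodes on a path
from the root to it. There are at most $\spa$ levels, and the nodes of a
level are pairwise logically parallel. Thus $G\le m_k\spa$, and it remains to
show that each level has at most $m_k$ of the forks counted by $C$.

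For such a fork $s$, let $g(s)$ be a $\prec$-minimal \getF\ node of $B(s)$. A
path to $g(s)$ cannot enter $B(s)$ at a future join, since the \getF\ before
that future join would lie in $B(s)$ and precede $g(s)$. So every ancestor of
$g(s)$ lies in $B(s)$, equals $s$, or precedes $s$; none is logically
parallel to $s$. If $s'$ is another such fork on the same level, it follows
that $s'\not\prec g(s)$, and hence $g(s')\not\preceq g(s)$. The nodes $g(s)$
arising from one level are therefore distinct and pairwise logically
parallel, so there are at most $m_k$ of them.
\end{proof}

\paragraph{Crowded attempts:}
For each $i$, we track a smoothed maximum, over the workers, of the number of
deques of size at least $i$. A donation of size $b$ affects only $b$ of these
quantities, while the effects of a steal attempt on all of them form a
telescoping sum.

\begin{lemma}\label{lem:crowded}
The expected number of crowded attempts is at most $8\,\E[V]$.
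\end{lemma}

\begin{proof}
For $i\ge1$, let $n_p(i)$ be the number of inactive deques of size at least
$i$ held by worker $p$. Define
\[
F_i=\frac1P\sum_p2^{n_p(i)},\qquad
\lambda_p(i)=\frac{2^{n_p(i)}}{PF_i},\qquad
\Psi=P\sum_{i\ge1}\ln F_i .
\]
Then $\sum_p\lambda_p(i)=1$ and $F_i\ge1$, with $F_i=1$ for all large $i$. So
$\Psi\ge0$, and initially $\Psi=0$. Raising $n_p(i)$ by one multiplies $F_i$
by $1+\lambda_p(i)$, and lowering it by one multiplies $F_i$ by
$1-\lambda_p(i)/2$. Since $\ln(1+x)\le x$, the former raises $\Psi$ by at
most $P\lambda_p(i)$, and the latter lowers $\Psi$ by at least
$P\lambda_p(i)/2$. Only donations and steal attempts change $\Psi$. We
consider one such event, conditioned on everything before it.

A donation of size $b$ to worker $p$ raises $n_p(1),\dots,n_p(b)$ by one. The
expected increase in $\Psi$ is thus at most
\[
\sum_p\frac2P\sum_{i=1}^bP\lambda_p(i)=2b .
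\]

A steal attempt never raises $\Psi$. Worker $p$ holds
$a_p(i)=n_p(i)-n_p(i+1)$ deques of size exactly $i$, and picking one of them
lowers $n_p(i)$. By~\eqref{eq:hit}, the expected decrease in $\Psi$ is at
least
\begin{equation}\label{eq:drop}
\frac1{2(M+1)}\sum_{i\ge1}\sum_p\lambda_p(i)\,a_p(i).
\end{equation}
Jensen's inequality gives
\[
\frac{F_{i+1}}{F_i}=\sum_p\lambda_p(i)\,2^{-a_p(i)}
\ge2^{-\sum_p\lambda_p(i)a_p(i)},
\]
so the inner sum in~\eqref{eq:drop} is at least $\lg F_i-\lg F_{i+1}$. The
double sum is therefore at least $\lg F_1\ge M-\lg P$. For a crowded attempt,
$M-\lg P\ge(M+1)/2$, so the expected decrease is at least $1/4$.

Let $K_t$ be the number of crowded attempts in the first $t$ steps. Summing
the expected changes over these steps gives
$0\le\E[\Psi]\le2\,\E[V]-\E[K_t]/4$. Now let $t\to\infty$.
\end{proof}

\paragraph{Uncrowded attempts:}
Below, every path starts at the root, and a \defn{moment} is a point between
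atomic events. For a path $\pi$, let $N(\pi)$ be the set of children of its
nodes, so that $|N(\pi)|\le2\spa$. We say that $\pi$ \defn{covers} a moment
if, at that moment,
\begin{enumerate}
\item[(a)] a node of $\pi$ is assigned or pending, or
\item[(b)] a node of $N(\pi)$ is at the top of a deque.
\end{enumerate}

\begin{lemma}\label{lem:path}
For every moment before the computation ends, some path covers that moment
and all earlier ones.
\end{lemma}

\begin{proof}
When a node $x$ is enabled, we give it a path $\pi_x$ that ends at $x$. The
root gets the one-node path. If $x$ is a future join pushed onto a nonempty
deque, then $\pi_x$ extends the path of the \getF\ that suspended the deque.
Otherwise $\pi_x$ extends the path of the parent that enabled $x$.

Picture each assigned node just below its worker's active deque, and each
blocked \getF\ just below its suspended deque. Then all nodes above $x$
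belong to $N(\pi_x)$, by induction. Indeed, when $x$ is enabled, each node
above it is either its sibling or was above its predecessor on $\pi_x$.
Afterward no node is added above $x$; note that a thief's active deque is
empty. Since also $x\in N(\pi_x)$ unless $x$ is the root, $\pi_x$ covers
every moment at which $x$ is assigned, pending, or on a deque.

Again by induction, $\pi_x$ also covers every moment before $x$ is enabled.
Let $u$ be the predecessor of $x$ on $\pi_x$. Then $\pi_u$ covers all moments
until $u$ executes, which suffices if $u$ enables $x$. Otherwise $u$ is a
\getF\ whose suspended deque stays nonempty until $x$ arrives, and meanwhile
the top of that deque is in $N(\pi_u)$.

Finally, before the computation ends, a $\prec$-minimal unexecuted node $x$
is assigned, pending, or on a deque. The path $\pi_x$ has the required
property.
\end{proof}

\begin{lemma}\label{lem:uncrowded}
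The expected number of uncrowded attempts is at most $27P\spa\lg P$.
\end{lemma}

\begin{proof}
Fix a path $\pi$. A node is assigned during at most two steps, and an I/O put
node of latency $\ell$ is pending during at most $\ell+1\le2\ell$ steps. So
at most $2P\spa$ attempts are made while (a) holds. Let $X_\pi$ count the
uncrowded attempts made while (b) holds. By Lemma~\ref{lem:path}, the number
of uncrowded attempts is at most $2P\spa+\max_\pi X_\pi$.

Whether $X_\pi$ counts an attempt is determined before the attempt is made.
A counted attempt has $M+1\le4\lg P$, so by~\eqref{eq:hit} it steals a node
of $N(\pi)$ with conditional probability at least $q=1/(4P\lg P)$. Let $Z_n$
be the number of such steals among the first $n$ counted attempts.
Conditioning on one attempt at a time gives
\[
\E\bigl[2^{-Z_n}\,\mathbf 1\{X_\pi\ge n\}\bigr]\le(1-q/2)^n\le e^{-qn/2}.
\]
No node is stolen twice, so $Z_n\le2\spa$, and therefore
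$\Pr[X_\pi\ge n]\le4^{\spa}e^{-qn/2}$. There are fewer than $2^{\spa}$ paths,
so a union bound yields
\[
\E\bigl[\max_\pi X_\pi\bigr]
\le\int_0^\infty\min\bigl\{1,\,8^{\spa}e^{-qx/2}\bigr\}\,dx
=\frac2q(\spa\ln8+1)\le25P\spa\lg P .
\]
Adding $2P\spa\le2P\spa\lg P$ completes the proof.
\end{proof}

The main theorem now follows by adding the two counts.

\begin{theorem}\label{thm:main}
Run a computation with I/O futures, modeled as above, on $P\ge2$ workers
using proactive work stealing with rules (R1) and (R2). The number $S$ of
steal attempts satisfies
\[
\E[S]\le8\min\{2\work,\,3m_k\spa\}+27P\spa\lg P .
\]
In particular, in expectation there are $O(\work+P\spa\lg P)$ steal attempts,
the running time is $O(\work/P+\spa\lg P)$, and there are
$O((P\lg P+m_k)\spa)$ deviations.
\end{theorem}

\begin{proof}
Lemmas~\ref{lem:volume}, \ref{lem:crowded}, and~\ref{lem:uncrowded} give the
bound on $\E[S]$. In every step except possibly the last, each worker
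executes a node or attempts a steal, so the running time is at most
$(\work+S)/P+1$. By Lemma~\ref{lem:serial}, there are at most $2S$
deviations.
\end{proof}

\paragraph{Stealing whole deques:}
A runtime may prefer to resume a deque as a whole, in the manner of the
``mugging'' of SXL. Consider the following replacement for (R1).
\begin{description}
\item[(R1$'$)] If a resumable deque has lost its top node since it last
became resumable, a thief that picks it may \defn{adopt} it: the deque
becomes the thief's active deque, and the thief is assigned its bottom node.
Otherwise the thief takes the top node. A thief that takes the top node of an
inactive deque and leaves the deque nonempty donates it again. Empty
resumable deques are freed.
\end{description}

\begin{corollary}\label{cor:mug}
The asymptotic bounds of Theorem~\ref{thm:main} also hold with rules
(R1$'$) and (R2).
\end{corollary}

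\begin{proof}
Count an adoption as a successful steal. An adopter starts at the sequential
successor of the blocked \getF. So Lemma~\ref{lem:serial} holds for the
successive owners of a deque, across suspensions, until $c(s)$ itself is
stolen.

Give every nonempty inactive deque size one. Picking such a deque now removes
it from its holder, possibly followed by a donation, so the proof of
Lemma~\ref{lem:crowded} applies as written. Each donation follows a
suspension, a resumption, or the steal of some $c(s)$ from an inactive deque,
in which case $B(s)$ contains a \getF. Hence $V\le C+2G$ again, and
Lemma~\ref{lem:volume} holds.

An adoption puts no new node above any other, so Lemma~\ref{lem:path} is
unaffected. In Lemma~\ref{lem:uncrowded}, let $Z_n$ count the attempts that
pick a deque with a node of $N(\pi)$ on top. A given node is on top for at
most one adoption and one ordinary steal. Thus $Z_n\le4\spa$, and only the
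constant changes.
\end{proof}

\section{Related Work}\label{sec:related}

\paragraph{Scheduling futures and I/O:}
The closest works are those of SAL and SXL. The scheduler, the parameter
$m_k$, and the form of the bounds are due to SXL, and the extension to I/O is
due to SAL, who build on the weighted DAGs of \citet{MA16}. SXL also divide
steal attempts into two classes, according to the total number of stealable
deques. We divide them by the maximum load, which makes~\eqref{eq:hit}
immediate.

\paragraph{Analyses of work stealing:}
Lemma~\ref{lem:path} adapts the delay-sequence argument of \citet{BL99}, and
its invariant is a form of the structural lemma of \citet{ABP98}.
\citet{GNS22} give a simplified analysis of classic work stealing by a union
bound over paths, and Lemma~\ref{lem:uncrowded} follows the same plan. Their
setting has one deque per worker and no latencies, so crowding does not arise
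there. Charging two deviations to each steal goes back to \citet{ABB02} for
fork-join programs, and SXL carried the relation between steals and
deviations over to proactive work stealing. \citet{SBGH09} and \citet{HL14}
bound the deviations caused by futures when workers steal only after running
out of local work.

\paragraph{Load balancing:}
Exponential potentials are a standard way to control a maximum
load~\citep{AAFPW97,PTW15}, and the partition into levels in
Lemma~\ref{lem:volume} is that of \citet{M71}. What we add is the telescoping
sum over size thresholds in Lemma~\ref{lem:crowded}, and the map from forks
to parallel touches in Lemma~\ref{lem:volume}. We are not aware of an earlier
use of either in the analysis of work stealing.

\section{Conclusion}\label{sec:conclusion}

Under either of our two treatments of resumable deques, the time and
deviation bounds for proactive work stealing with I/O futures follow from a
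single count of steal attempts. Attempts made while all loads are logarithmic
are charged to a path of the DAG, and the others are charged to the donated
deques. The second charge relies on fixing the size of a deque before its
holder is drawn. If whole deques may be adopted without the extra donations
of (R1$'$), the same continuation can contribute to many donated sizes, and
Lemma~\ref{lem:volume} no longer applies. We leave open whether that variant
has an equally short analysis.

\end{document}
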